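\documentclass[11pt,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{task}{Task}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Shadow Estimation with Polynomially Many Clifford Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global shadow estimation on $n$ qubits draws its circuits from an exponentially large ensemble. Reproducing the Clifford measurement channel takes $2^n+1$ circuits, and constant variance with unbiased snapshots takes $\Omega(4^n)$. Here we show that polynomially many circuits suffice when the goal is a given accuracy $\epsilon$. For every fixed $\gamma>0$ we construct an explicit list of $\mathrm{poly}(n)/\epsilon^4$ Clifford circuits from which every observable $O$ can be estimated on every state, with bias at most $\epsilon\|O\|_2$ and variance $O(n^\gamma)\|O\|_2^2$. For fidelities with arbitrary pure states, $\mathrm{poly}(n)\min\{\epsilon^{-2},2^n\}$ circuits suffice, and this is optimal up to the polynomial factor. Replacing $\mathrm{poly}(n)$ by $n^{O(\log\log n)}$ gives the variance of the full Clifford group up to a constant. In particular, $n^{O(\log\log n)}$ stabilizer bases retain a constant fraction of the quantum Fisher information at all pure states, where the previous bound was $O(2^n)$. The circuits combine mutually unbiased bases with CNOT modules that run in a pipeline and share their random bits.
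\end{abstract}

\maketitle

\section{Introduction}

Shadow estimation predicts many properties of an unknown state from one set of randomized measurements \cite{HKP}. With a random $n$-qubit Clifford circuit, the variance for an observable $O$ is at most $3\tr(O^2)$, so a fidelity can be estimated from a number of copies that does not depend on the dimension $d=2^n$. The price is an ensemble of $2^{\Theta(n^2)}$ circuits, far too many to compile or calibrate one by one.

Zhang, Liu and Zhou asked how small this ensemble can be made \cite{ZLZ}. They proved that exactly $d+1$ circuits are needed to keep the measurement channel, and realized this minimal Clifford measurement (MCM) by mutually unbiased bases (MUB); see also Ref.~\cite{WangCui}. The worst-case variance of MCM is exponential. Their biased version removes this defect for targets of low magic, but it must know the target before measuring. It has since been shown that constant variance with unbiased snapshots takes $\Theta(d^2)$ bases \cite{YCZ}, and that Clifford circuits attain this number \cite{YZ}.

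A related question concerns only pure states. Five Haar-random bases retain a constant fraction of the quantum Fisher information \cite{LiLiu}. For stabilizer bases, Yang, Xiao and Zhu showed that $n+1$ are necessary and $O(d)$ suffice, and left the right number open \cite{YXZ}. Protocols that reuse a few random circuits \cite{HW,ZhouLiu,ChoKim} do not settle such questions. They succeed with high probability for a state fixed in advance, and do not give one list that works for all states and observables.

In this work, we show that a list of polynomial size exists. We allow a bias no larger than the desired accuracy, and we adapt the post-processing to the observable, as in Refs.~\cite{Innocenti,Caprotti}. The measurement itself remains independent of the state and of the observable. We state the main theorem and a lower bound (Sec.~\ref{sec:PCM}), construct the circuits (Sec.~\ref{sec:circuit}), and analyse the estimator (Sec.~\ref{sec:performance}). We then derive consequences for tomography and for the Fisher information (Sec.~\ref{sec:tomography}).

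The construction builds on several earlier ideas. Indyk \cite{Indyk} and Fawzi, Hayden and Sen \cite{FHS} spread out an arbitrary state by alternating MUB with randomness extractors. In Ref.~\cite{FHS}, spreading almost all qubits takes $O(\log n)$ stages of $O(\log n)$ random bits each, hence $n^{O(\log n)}$ bases, and the gates need not be Clifford. Our main technical step is to spend only $O(1)$ bits per stage. To do so we work on all scales at once and let later layers repair the failures of earlier ones, in the spirit of sorting and selection networks \cite{AKS,Pippenger}. Our basic CNOT module follows the approach of Li and Zhong \cite{LiZhong}, who obtained linear somewhere condensers from dimension expanders and the polynomial Freiman--Ruzsa theorem. The estimator uses iterated truncation, as in Kashin representations \cite{LV}. It also uses measurements on pairs of basis states \cite{DDB,YZ}, which we restrict to the edges of an expander as in deterministic matrix completion \cite{HSS}.

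\section{Preliminaries for shadow estimation and entropy deficiency}\label{sec:prelim}

Logarithms are to base two, and $\|\cdot\|_p$ is the Schatten $p$-norm. An ensemble $\mc E$ is a finite list of circuits, possibly with repetitions. In each shot one samples $U\in\mc E$ uniformly, applies it to $\rho$, and measures in the computational basis. The outcome $b$ has probability $\tr(\rho\Phi_{U,b})$, where $\Phi_{U,b}=U^\dag\ket b\bra bU$.

An \emph{estimator} is a real function $f(U,b)$. Its worst-case bias for an observable $O$ and its worst-case second moment are
\begin{equation}\label{eq:biasvar}
\Big\|\E_U\sum_b f(U,b)\Phi_{U,b}-O\Big\|_\infty
\qquad\text{and}\qquad
\Big\|\E_U\sum_b f(U,b)^2\Phi_{U,b}\Big\|_\infty .
\end{equation}
Indeed, these equal $\max_\rho|\E f-\tr(O\rho)|$ and $\max_\rho\E f^2$. We call them simply the bias and the second moment. The \emph{effective rank} of $O$ is $\|O\|_1^2/\|O\|_2^2$, which is at most its rank.

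The MCM ensemble on $m$ qubits consists of $2^m+1$ Clifford circuits whose bases are mutually unbiased \cite{ZLZ}. They form a 2-design, so for every $\rho\ge0$
\begin{equation}\label{eq:2design}
\E_U\sum_b\tr(\rho\Phi_{U,b})^2=\frac{(\tr\rho)^2+\tr(\rho^2)}{2^m+1}\le2^{1-m}(\tr\rho)^2 .
\end{equation}
We identify an invertible linear map of $\F_2^m$ with the CNOT circuit that permutes the computational basis accordingly.

A list $\mc S$ of elements of $\F_2^n$ is \emph{$\lambda$-biased} if $|\E_{s\in\mc S}(-1)^{z\cdot s}|\le\lambda$ for all $z\ne0$. Explicit such lists of size $O(n^2/\lambda^2)$ are known \cite{AGHP}, and $\F_2^n$ itself is $0$-biased.

Finally, we need a way to say that outcomes are spread out. A \emph{measure} $\mu$ on $\F_2^k$ is a nonnegative function, with total mass $|\mu|$. Its \emph{deficiency} is
\begin{equation}
\df(\mu)=\log\max_x 2^k\mu(x).
\end{equation}
The uniform distribution has deficiency $0$, and taking a marginal never increases the deficiency. Let $p_s$ be a measure that depends on a uniformly random seed $s$. We say that $p_s$ has a property \emph{up to loss $\eta$} if there are measures $\mu_s\le p_s$, each having the property, with $\E_s(|p_s|-|\mu_s|)\le\eta$. When mass is removed from a marginal, it is removed proportionally from the joint measure.

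\section{Polynomial Clifford measurement}\label{sec:PCM}

Reference~\cite{ZLZ} minimizes the ensemble while keeping the measurement channel. We instead keep what the channel is used for.

\begin{task}\label{task}
Given $\epsilon$ and $v$, find a smallest ensemble of Clifford circuits for which every observable $O$ in a given class has an estimator with bias at most $\epsilon\|O\|_2$ and second moment at most $v\|O\|_2^2$.
\end{task}

With such an ensemble, the median of means \cite{HKP} predicts any $M$ observables $O_j$ of the class to accuracy $2\epsilon\|O_j\|_2$, with failure probability $\delta$, from $O(v\epsilon^{-2}\log(M/\delta))$ shots. We first give a lower bound.

\begin{prop}\label{prop:lower}
Let $0<\epsilon<1/4$. Suppose that every pure state $O=\ket\psi\bra\psi$ has an estimator with bias at most $\epsilon$ for a Clifford ensemble $\mc E$. Then $|\mc E|=\Omega(\min\{\epsilon^{-2},2^n\})$. If $\epsilon\ge1/(2\sqrt d)$, then moreover
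\begin{equation}
|\mc E|=\Omega\!\left(\frac{n}{\epsilon^2\log(1/\epsilon)}\right).
\end{equation}
\end{prop}

The proof is in Appendix~\ref{ap:lower}, where we also show that no other form of post-processing can avoid the bound. Our main result is the following upper bound.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] For all $r\ge1$ and $0<\epsilon\le1$ there is an explicit ensemble of $n$-qubit Clifford circuits with
\begin{equation}\label{eq:size}
|\mc E|\le n^{C\log(2/\gamma)}\left(r^2+\frac r{\epsilon^2}\right)
\end{equation}
for which every $O$ of effective rank at most $r$ has an estimator with bias at most $\epsilon\|O\|_2$ and second moment at most $Cn^\gamma\|O\|_2^2$.
\item[(b)] There is an explicit ensemble of at most $n^{C\log(2/\gamma)}2^n$ Clifford circuits for which every $O$ has an unbiased estimator with second moment at most $Cn^\gamma\|O\|_2^2$.
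\end{enumerate}
\end{theorem}

Here explicit means that each circuit is computed from its index by a deterministic polynomial-time algorithm. We call the measurement in part (a) the \emph{polynomial Clifford measurement} (PCM). Two choices of $\gamma$ matter most. A fixed $\gamma$ makes the prefactor polynomial in $n$. The choice $\gamma=1/\log n$ gives the prefactor $n^{O(\log\log n)}$ and a constant $v$.

\begin{corollary}\label{cor:main}
Task~\ref{task} with $v=Cn^\gamma$ is solved by
\begin{enumerate}
\item[(a)] $n^{O(\log(2/\gamma))}\min\{\epsilon^{-2},2^n\}$ circuits for the class of all pure states;
\item[(b)] $n^{O(\log(2/\gamma))}\min\{\epsilon^{-4},2^n\}$ circuits for the class of all observables.
\end{enumerate}
\end{corollary}

\begin{proof}
The bounds with $2^n$ are Theorem~\ref{thm:main}(b). For (a), take $r=1$. For (b), delete the eigenvalues of $O$ of modulus at most $\epsilon\|O\|_2/2$. What remains has rank at most $4/\epsilon^2$, and we estimate it with bias at most $\epsilon\|O\|_2/2$.
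\end{proof}

By Proposition~\ref{prop:lower} and Corollary~\ref{cor:main}(a), the minimal number of Clifford circuits for estimating all pure-state fidelities is $\min\{\epsilon^{-2},2^n\}$ up to a factor polynomial in $n$. The magic of the target plays no role. Theorem~\ref{thm:main}(b) does not contradict the $\Omega(d^2)$ bound of Refs.~\cite{YCZ,YZ}, because our estimator does not depend linearly on $O$.

\section{Circuit construction for PCM}\label{sec:circuit}

A PCM circuit first spreads the state over the computational basis and then measures pairs of basis states. We assume that $n=2^\nu$. Appendix~\ref{ap:pad} removes this assumption without using ancillas. It also recalls that each resulting basis can be measured with a single layer of CZ gates.

The construction has one parameter $\ell$, a power of two, which will be $O(\log(2/\gamma))$. We write $\eta=2^{-\ell}$. All implied constants are absolute.

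\textit{Two modules.} The first module is classical. It pushes almost all the deficiency of a string into its last third.

\begin{lemma}[Shifter]\label{lem:shifter}
There are constants $\beta_1>0$ and $C'$ with the following property. For every power of two $M\ge C'\ell$ there is an explicit family of $2^{O(\ell)}$ invertible linear maps of $\F_2^{3M}$, indexed by a seed set that does not depend on $M$. If a probability distribution has deficiency at most $\Delta\le\beta_1M$, then after a random map of the family its first $2M$ bits have deficiency at most $2^{-11}\Delta+O(\ell)$, up to loss $O(\eta)$.
\end{lemma}

From now on $\beta=\beta_1/1000<1$. The second module is quantum and applies to any input.

\begin{lemma}[Spreader]\label{lem:spreader}
There is a constant $C''$ such that, for every power of two $M\ge C''\ell$, there is an explicit family of $2^{O(\ell)}$ Clifford circuits on $M$ qubits with the following property. For every state, the outcome distribution after a random circuit of the family has deficiency at most $\beta M$, up to loss $O(\eta)$.
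\end{lemma}

Both lemmas are proved in Appendix~\ref{ap:modules}.

\textit{The pipeline.} Let $M_i=n/2^i$ and $z_i=n-M_i$. By \emph{cut $i$} we mean the position after qubit $z_i$. The \emph{shifter at cut $i$} acts on the $3M_{i+1}$ qubits between cuts $i-1$ and $i+1$, of which the first $2M_{i+1}$ lie before cut $i$. Round $t=0,1,\dots$ is the circuit $V_t$ made of four steps:
\begin{enumerate}
\item a spreader on the last $M_t$ qubits;
\item shifters at all cuts $1\le i\le t+1$ with $i\equiv t+1\pmod 2$;
\item shifters at all cuts $1\le i\le t$ with $i\equiv t\pmod 2$;
\item shifters at the same cuts as in step 2.
\end{enumerate}
The four steps use independent seeds, but all shifters within a step use the \emph{same} seed. A round therefore has only $2^{O(\ell)}$ possible circuits.

For constant $\ell$, many of the shifters in a step can be expected to fail, and we cannot afford to discard the affected mass. Instead we attach labels to the mass, recording how much deficiency it still has before each cut.

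\begin{definition}\label{def:balanced}
Let $a\ge0$. A measure $\mu$ on $\F_2^{z_t}$ with $|\mu|\le1$ is \emph{$(t,a)$-balanced} if it is a sum of measures $\mu_e$, indexed by vectors $e=(e_1,\dots,e_t)$ of nonnegative integers with
\begin{equation}\label{eq:potential}
\sum_{i=1}^t32^{\,t-i}e_i\le\beta M_t,
\end{equation}
such that for all $1\le i\le t$ and all integers $\tau\ge0$,
\begin{equation}\label{eq:label}
\text{the marginal of }\sum_{e:\,e_i\le\tau}\mu_e\text{ on the first $z_i$ bits has deficiency at most }\tau+a .
\end{equation}
An $n$-qubit operator $\sigma\ge0$ is $(t,a)$-balanced if the marginal of its diagonal on the first $z_t$ bits is.
\end{definition}

We call $a$ the allowance. Every $\sigma\ge0$ with $\tr\sigma\le1$ is $(0,0)$-balanced. The conditions are linear inequalities in the $\mu_e$, so the $(t,a)$-balanced operators form a convex set. Rescaling each $\mu_e$ by $\mu'/\mu$ also shows that
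\begin{equation}\label{eq:scaling}
\mu\text{ is $(t,a)$-balanced},\quad \mu'\le2^L\mu,\quad|\mu'|\le1
\quad\Longrightarrow\quad\mu'\text{ is $(t,a+L)$-balanced}.
\end{equation}

\begin{prop}\label{prop:round}
There is a constant $C_1\ge1$ such that the following holds with $L=C_1\ell$. If $\sigma$ is $(t,a)$-balanced and $a+L\le\beta M_t$, then the marginal of the diagonal of $V_t\sigma V_t^\dag$ on the first $z_{t+1}$ bits is $(t+1,a+L)$-balanced, up to loss $C_1\eta$.
\end{prop}

The proof is in Appendix~\ref{ap:round}. The point is that neither the loss nor the increase in the allowance grows with the number of shifters.

Let $T$ be the least $t\ge0$ with $\beta M_t<2\nu L$. Then $T\le\nu$, and we run rounds $0,\dots,T-1$. If $\sigma$ is $(T,2\nu L)$-balanced, its whole diagonal has deficiency at most
\begin{equation}\label{eq:Dstar}
M_T+\beta M_T+2\nu L\le\Delta_*:=\lceil6\nu L/\beta\rceil=O(\ell\log n).
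\end{equation}

\textit{The last round.} This remaining deficiency is removed by a linear hash followed by an MCM on $O(\ell\log n)$ qubits. The following lemma is proved in Appendix~\ref{ap:last}.

\begin{lemma}\label{lem:last}
There is an explicit family of $n^{O(\ell)}$ Clifford circuits $V_*$ such that
$\E_{V_*}\,d\sum_x\bra xV_*\sigma V_*^\dag\ket x^2\le4$
whenever $\sigma\ge0$, $\tr\sigma\le1$, and the diagonal of $\sigma$ has deficiency at most $\Delta_*$.
\end{lemma}

\textit{The pair measurement.} Sample $s$ from a $\lambda$-biased list $\mc S$ and $\omega$ from $\{1,\mathrm i\}$. If $s=0$, measure in the computational basis. Otherwise measure in the basis
\begin{equation}\label{eq:pair}
\big(\ket x\pm\omega\ket{x+s}\big)/\sqrt2,
\end{equation}
where $x$ runs over the strings that vanish at the first nonzero position of $s$. This takes a CNOT fan-out from that position and one single-qubit Clifford gate.

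A PCM circuit is $V_*V_{T-1}\cdots V_0$ followed by the pair measurement, with all seeds independent. Hence
\begin{equation}\label{eq:count}
|\mc E|\le 2^{O(\ell)T}\cdot n^{O(\ell)}\cdot2|\mc S|=n^{O(\ell)}|\mc S| .
\end{equation}

\section{Performance analysis}\label{sec:performance}

The pair measurement is accurate for observables whose entries are evenly spread. We will write an arbitrary observable as an average of such pieces, one in the basis of each circuit. The spreading property is thus applied to the observable, and the unknown state never enters the argument.

Fix $\kappa\ge1$. We say that $\sigma$ \emph{controls} a Hermitian operator $X$ if
\begin{equation}\label{eq:control}
\tr\sigma\le1,\qquad-\kappa\sigma\le X\le\kappa\sigma,\qquad X^2\le\sigma .
\end{equation}
The pairs $(X,\sigma)$ satisfying Eq.~\eqref{eq:control} form a compact convex set, because the square is operator convex. The next two lemmas are proved in Appendix~\ref{ap:estimator}.

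\begin{lemma}[Truncation]\label{lem:trunc}
Let $\sigma$ control $X$. Let $W$ be a random operator with $0\le W\le\id$ and $\E\tr[\sigma(\id-W^2)]\le\zeta^2$, where $0<\zeta\le1$. Then $W\sigma W$ controls $WXW$, and
\begin{equation}
X=\E\,WXW+3\zeta\tilde X
\end{equation}
for some $\tilde X$ controlled by an operator $\tilde\sigma$. Moreover, $\tr(\Pi\tilde\sigma)\le\zeta^{-2}\tr(\Pi\sigma)$ for every projector $\Pi$ that commutes with all values of $W$.
\end{lemma}

\begin{lemma}[Pair estimator]\label{lem:pair}
Let $\sigma$ control $X$, with $\sigma_{xx}\le\Gamma/d$ for all $x$. Put $R_X(x)=d^2\,\E_{s\in\mc S}|X_{x,x+s}|^2$.
\begin{enumerate}
\item[(a)] The pair measurement has an estimator for $X$ with bias at most $\lambda\kappa\Gamma$ and second moment at most $2\max_xR_X(x)$.
\item[(b)] The average of $R_X(x)$ over $x$ is at most $1+\lambda\kappa^2\Gamma$.
\end{enumerate}
\end{lemma}

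\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell$ be the least power of two for which $\chi:=3\sqrt{C_1\eta}\le\gamma/16$. Then $\ell=O(\log(2/\gamma))$. Put
\begin{equation}
\Lambda=(1-\chi)^{-\nu}\le2^{2\chi\nu}\le n^{\gamma/8},\qquad\Gamma=720\Lambda^2 .
\end{equation}
For part (a), take $\kappa=\sqrt r$ and $\lambda=\min\{1/r,\ \epsilon/(4\Lambda\Gamma\kappa)\}$. Then $|\mc S|=O(n^3)(r^2+r/\epsilon^2)$. For part (b), take $\kappa=\sqrt d$, $\lambda=0$ and $\mc S=\F_2^n$. In both cases $\lambda\kappa^2\le1$, and Eq.~\eqref{eq:count} gives the stated size.

\textit{Step 1: one round.} Let $\mc G$ be the set of all controlled operators. Let $\mc K_t(a)$ be the set of averages $\E_U\,U^\dag X_UU$, where $U=V_{t-1}\cdots V_0$ runs over all seeds and each $X_U$ is controlled by a $(t,a)$-balanced operator. These sets are convex, contain $0$, increase with $a$, and lie in $\mc G=\mc K_0(0)$. We claim that
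\begin{equation}\label{eq:step}
\mc K_t(a)\subseteq\mc K_{t+1}(a+L)+\chi\,\mc K_t(a+L)\qquad\text{if }t<T\text{ and }a+L\le2\nu L .
\end{equation}

Let $X$ be controlled by a $(t,a)$-balanced $\sigma$. For each value of $V_t$, Proposition~\ref{prop:round} gives a $(t+1,a+L)$-balanced measure $\mu'$ below the true marginal $p$. Let $W_0$ be the diagonal operator $\sqrt{\mu'/p}$, with $0/0=0$, and let $W=V_t^\dag W_0V_t$. Apply Lemma~\ref{lem:trunc} with $\zeta^2=C_1\eta$. The operator $V_tWXWV_t^\dag$ is controlled by $W_0V_t\sigma V_t^\dag W_0$, whose marginal is $\mu'$.

To treat the remainder, let $\Pi$ project onto a fixed value of the first $z_t$ bits. It commutes with the spreader, and the shifters only permute basis states. So $V_t\Pi V_t^\dag$ is diagonal, and $\Pi$ commutes with $W$. Since $\zeta^{-2}\le2^L$, Eq.~\eqref{eq:scaling} shows that $\tilde\sigma$ is $(t,a+L)$-balanced. Applying this to each $X_U$ proves Eq.~\eqref{eq:step}.

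\textit{Step 2: all rounds.} Start from $\mc K_0(0)$ and apply Eq.~\eqref{eq:step} $2T$ times, each time to all terms that have not yet reached $t=T$. The allowance never exceeds $2TL\le2\nu L$. In each application a term advances with weight $1$ or stays with weight $\chi$. The terms that reach $T$ have total weight at most $(1+\chi+\chi^2+\cdots)^T\le\Lambda$. Each other term has stayed at least $T+1$ times, so their total weight is at most $4^T\chi^{T+1}\le1/4$. By convexity,
\begin{equation}\label{eq:allrounds}
\mc G\subseteq\Lambda\,\mc K_T(2\nu L)+\tfrac14\mc G .
\end{equation}

\textit{Step 3: the last round.} Call $X$ \emph{flat} if $\max_xR_X(x)\le2\Gamma^3$ and $X$ is controlled by some $\sigma$ with $\max_x\sigma_{xx}\le\Gamma/d$. Let $\mc K_*$ be the set of averages $\E_U\,U^\dag X_UU$ with $U=V_*V_{T-1}\cdots V_0$ and all $X_U$ flat. It is compact and convex and contains $0$.

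Let $X$ be controlled by a $(T,2\nu L)$-balanced $\sigma$, and write $X'=V_*XV_*^\dag$ and $\sigma'=V_*\sigma V_*^\dag$. Let $W_1$ project onto the $x$ with $\sigma'_{xx}\le\Gamma/d$. By Eq.~\eqref{eq:Dstar}, Lemma~\ref{lem:last} and Markov's inequality, it removes $\sigma'$-mass at most $4/\Gamma$ on average. By Lemma~\ref{lem:pair}(b), the average of $R_{W_1X'W_1}$ is at most $2\Gamma$, so this function exceeds $2\Gamma^3$ at no more than $d/\Gamma^2$ points. Let $W_2\le W_1$ remove these points too, at a further cost of at most $1/\Gamma$. Then $W_2X'W_2$ is flat.

Apply Lemma~\ref{lem:trunc} with $W=V_*^\dag W_2V_*$ and $\zeta^2=5/\Gamma$, for which $3\zeta=1/(4\Lambda)$. We obtain $\mc K_T(2\nu L)\subseteq\mc K_*+\mc G/(4\Lambda)$. With Eq.~\eqref{eq:allrounds} this gives $\mc G\subseteq\Lambda\mc K_*+\frac12\mc G$. Iterating and passing to the limit,
\begin{equation}\label{eq:decomp}
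\mc G\subseteq2\Lambda\,\mc K_* .
\end{equation}

\textit{Step 4: the estimator.} Normalize $\|O\|_2=1$, so that $\|O\|_1\le\kappa$. Then $(O^2+|O|/\kappa)/2$ controls $O/2$. By Eq.~\eqref{eq:decomp},
\begin{equation}
O=4\Lambda\,\E_U\,U^\dag X_UU
\end{equation}
with all $X_U$ flat. When $U$ is sampled, output $4\Lambda$ times the estimator for $X_U$ from Lemma~\ref{lem:pair}(a). The bias is at most $4\Lambda\lambda\kappa\Gamma$, which is at most $\epsilon$ in part (a) and zero in part (b). The second moment is at most $64\Lambda^2\Gamma^3=O(\Lambda^8)=O(n^\gamma)$.
\end{proof}

\section{Tomography and Fisher information with PCM}\label{sec:tomography}

Because one list serves all observables, it also serves an observable that depends on the unknown state. This gives a stability bound for tomography. Write $p_\rho(U,b)=\tr(\rho\Phi_{U,b})/|\mc E|$ for the distribution of the data.

For a pure state $\rho$ and a tangent direction $D$ of the pure-state manifold, the classical and quantum Fisher information are $\sum_{p_\rho>0}p_D^2/p_\rho$ and $2\|D\|_2^2$. The \emph{Fisher floor} of a measurement is the infimum of their ratio over all $\rho$ and $D$ \cite{YXZ}.

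\begin{theorem}\label{thm:tomo}
Let $0<\gamma\le1$, let $k\ge1$ be an integer, and put $v=Cn^\gamma$. There is an explicit ensemble of $k^2n^{O(\log(2/\gamma))}$ Clifford circuits such that
\begin{equation}\label{eq:hellinger}
\|\rho-\rho'\|_2^2\le16v\sum_{U,b}\Big(\sqrt{p_\rho(U,b)}-\sqrt{p_{\rho'}(U,b)}\Big)^2
\end{equation}
for every state $\rho$ of rank at most $k$ and every state $\rho'$. Its Fisher floor is at least $1/(8v)$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:main}(a) with $r=4k$ and $\epsilon=1/(4\sqrt k)$. Let $D$ be $\rho-\rho'$ or a tangent direction. It is traceless with at most $k$ positive eigenvalues, so $\|D\|_1\le2\sqrt k\|D\|_2$. Its estimator $f$ therefore satisfies
\begin{equation}
\sum_{U,b}f\,p_D\ge\|D\|_2^2-\epsilon\|D\|_2\|D\|_1\ge\tfrac12\|D\|_2^2 .
\end{equation}
In the first case, factor $p_D=(\sqrt{p_\rho}+\sqrt{p_{\rho'}})(\sqrt{p_\rho}-\sqrt{p_{\rho'}})$. By Cauchy--Schwarz, the square of the left side is at most $4v\|D\|_2^2$ times the sum in Eq.~\eqref{eq:hellinger}. In the second case, $p_D$ vanishes wherever $p_\rho$ does. The square of the left side is then at most $v\|D\|_2^2$ times the classical Fisher information.
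\end{proof}

Thus $k^2\,\mathrm{poly}(n)$ fixed stabilizer bases determine every state of rank $k$ among all states, and do so stably. Taking $k=1$ and $\gamma=1/\log n$ gives a constant Fisher floor with $n^{O(\log\log n)}$ stabilizer bases. The number asked for in Ref.~\cite{YXZ} therefore lies between $n+1$ and $n^{O(\log\log n)}$.

\section{Conclusion and Outlook}

We have shown that global shadow estimation does not need an exponentially large Clifford ensemble. For inverse-polynomial accuracy, one explicit list of polynomially many circuits serves every state and every observable, at the cost of an arbitrarily small power of $n$ in the variance. Sampling from the list takes $O(\log(n/\epsilon))$ random bits.

Several questions remain. First, we have not obtained polynomial size and constant variance at the same time. Each of the $\log n$ rounds loses a fraction of the mass, and making the total loss constant is what produces the exponent $\log\log n$. Second, our polynomial has a very large degree, so the result concerns scaling and is not yet a practical protocol. It would be valuable to know whether $n\,\mathrm{polylog}(n)/\epsilon^2$ random Clifford circuits already suffice. Third, for general observables the exponent of $1/\epsilon$ is only known to lie between $2$ and $4$. Finally, the best estimator in Eq.~\eqref{eq:biasvar} can be found by a semidefinite program of size polynomial in $d\,|\mc E|$, but we do not know for which targets it can be evaluated in time polynomial in $n$.

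\appendix
\bigskip

The appendices contain the remaining proofs. Appendix~\ref{ap:basic} proves the lower bound and treats general $n$. Appendix~\ref{ap:modules} constructs the two modules, Appendix~\ref{ap:pipeline} analyses the rounds, and Appendix~\ref{ap:estimator} proves the two lemmas on the estimator.

\section{Lower bound and general qubit number}\label{ap:basic}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{ap:lower}

We use Alon's theorem \cite{Alon}. If a real $d\times d$ matrix has diagonal entries of modulus at least $1/2$ and other entries of modulus at most $\epsilon$, where $1/(2\sqrt d)\le\epsilon<1/4$, then its rank is $\Omega(\log d/(\epsilon^2\log(1/\epsilon)))$.

Let $K=|\mc E|$. The real span $\mc V$ of the $\Phi_{U,b}$ is spanned by $\id$ and at most $K(d-1)$ other Pauli operators. The $d+1$ bases of MCM partition the nonidentity Pauli operators. So one of these bases, say $\{\ket{\psi_b}\}$, diagonalizes at most $K-1$ of the nonidentity Pauli operators in $\mc V$. All the others have zero diagonal in this basis.

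Let $O_b\in\mc V$ be within $\epsilon$ of $\ket{\psi_b}\bra{\psi_b}$ in operator norm. The matrix with entries $\bra{\psi_{b'}}O_b\ket{\psi_{b'}}$ has rank at most $K$ and is entrywise within $\epsilon$ of the identity. Alon's theorem gives the second bound. The first follows by applying it with $\max\{\epsilon,1/(2\sqrt d)\}$, the case $n\le2$ being trivial. \qed

The bound applies to any method that uses only these circuits. Suppose that $O$ is at distance more than $\epsilon$ from $\mc V$. By duality there is a Hermitian $D\perp\mc V$ with $\|D\|_1=2$ and $\tr(OD)>2\epsilon$. Since $\id\in\mc V$, the positive and negative parts of $D$ are states. They have identical statistics for every circuit, while their expectation values of $O$ differ by more than $2\epsilon$.

\subsection{Reduction to powers of two}\label{ap:pad}

Let $n'<2n$ be the least power of two with $n'\ge n$. Apply the $n'$-qubit theorem to the observable $O\otimes\ket0\bra0$ and to states $\rho\otimes\ket0\bra0$. A circuit $U$ induces a POVM on the first $n$ qubits with elements $E_b=(\id\otimes\bra0)\Phi_{U,b}(\id\otimes\ket0)$.

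Expand $\Phi_{U,b}$ in the commuting Pauli operators measured by $U$. Only those that act on the added qubits by $\id$ or $Z$ contribute to $E_b$, and their restrictions to the first $n$ qubits still commute. Some $n$-qubit Clifford circuit $U'$ therefore diagonalizes all $E_b$. That is, $E_b=\sum_cP(b|c)\Phi_{U',c}$ for a stochastic matrix $P$. Replace $U$ by $U'$ and $f(U,b)$ by $\sum_bP(b|c)f(U,b)$. This preserves the mean and does not increase the second moment, so Theorem~\ref{thm:main} holds for $n$ with a larger constant.

After Hadamard gates on a suitable subset of the qubits, any stabilizer basis has a tableau $[\id,D]$ with $D$ symmetric \cite{VDD}. Gates S and CZ clear $D$. Every PCM basis can thus be measured by a circuit of the form $\mathrm{-H-S-CZ-H-}$.

\section{Construction of the modules}\label{ap:modules}

\subsection{Tools from additive combinatorics}

For a subspace $H\subseteq\F_2^m$ and a linear map $G$, let $\delta_H(G)=\dim(H+GH)-\dim H$. This is the codimension in $H$ of $\{u\in H:Gu\in H\}$. Hence
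\begin{equation}\label{eq:subadd}
\delta_H(G+G'),\ \delta_H(GG')\le\delta_H(G)+\delta_H(G'),\qquad\delta_H(G^{-1})=\delta_H(G)\ \text{ for invertible }G .
\end{equation}
We use three published results.

\begin{fact}[Dimension expanders \cite{BY}]\label{fact:BY}
There are constants $g$ and $c>0$ such that, for all large $m$, there are explicit linear maps $G_1,\dots,G_g$ of $\F_2^m$ with
$\max_j\delta_H(G_j)\ge c\min\{\dim H,\ m-\dim H\}$ for every subspace $H$.
\end{fact}

Reference~\cite{BY} treats $\dim H\le m/2$. Adding the transposed maps covers the other case, since $\delta_{H^\perp}(G^{\mathsf T})=\delta_H(G)$.

\begin{fact}[Balog--Szemer\'edi--Gowers]\label{fact:BSG}
Let $S\subseteq A\times A_2\subseteq\F_2^m\times\F_2^m$ with $|S|\ge N^2/K$. Suppose that $A$, $A_2$ and $\{u+v:(u,v)\in S\}$ each have at most $N$ elements. Then some $A'\subseteq A$ has $|A'|\ge(2K)^{-O(1)}N$ and $|A'+A'|\le(2K)^{O(1)}N$.
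\end{fact}

This is Theorem~2.29 of Ref.~\cite{TV} combined with the Ruzsa triangle inequality.

\begin{fact}[Polynomial Freiman--Ruzsa \cite{GGMT}]\label{fact:PFR}
A nonempty set $A\subseteq\F_2^m$ with $|A+A|\le K|A|$ is covered by at most $2K^{12}$ cosets of a subspace $H$ with $|H|\le|A|$.
\end{fact}

\subsection{The halving gate}

Let $q=2^{4\ell}$, and let $m$ be a power of two that is at least a large constant times $\ell$. Identify $\F_2^m$ with $\F_q^{m/(4\ell)}$, so that elements of $\F_q$ act as linear maps. For a seed $k=(k_0,\dots,k_g)\in\F_q^{g+1}$ define
\begin{equation}
F_k=k_0+\sum_{j=1}^gk_jG_j,\qquad\pi_k(x,y)=x+F_ky .
\end{equation}
The \emph{halving gate} is the invertible map $(x,y)\mapsto(\pi_k(x,y),y)$ of $\F_2^{2m}$.

\begin{lemma}\label{lem:proj}
There are constants $c_0>0$, $h_0$ and $p$ such that every set $\mc B$ of more than an $\eta$ fraction of the seeds has a subset $\mc B_0$ of size at most $p$ with the following property. If $h_0\le h\le3m/4$ and $S\subseteq\F_2^{2m}$ satisfies $|\pi_kS|\le2^{m-h}$ for all $k\in\mc B_0$, then $|S|\le2^{2m-(2+c_0)h}$.
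\end{lemma}

\begin{proof}
\textit{Choice of $\mc B_0$.} In each coordinate direction, some line contains more than $\eta q\ge\sqrt q+2$ points of $\mc B$. For each $j\ge1$, put into $\mc B_0$ two points of $\mc B$ that differ only in coordinate $j$. Call their difference in that coordinate $\alpha_j\ne0$.

Fix also such a line in direction $0$. On it $F_k=z+F$ with $z=k_0$ and $F$ fixed. Let $Z$ be the set of values of $z$ that give points of $\mc B$, and put $\tilde x=x+Fy$. Choose distinct $z_1,z_2,z_3\in Z$, add the corresponding points to $\mc B_0$, and set
\begin{equation}
u=(z_2+z_3)(\tilde x+z_1y),\qquad v=(z_1+z_3)(\tilde x+z_2y),\qquad\text{so that}\quad u+v=(z_1+z_2)(\tilde x+z_3y).
\end{equation}
Thus $(u,v)=P(\tilde x,y)$ for an invertible $2\times2$ matrix $P$ over $\F_q$.

For $z\in Z\setminus\{z_2\}$, the form $\tilde x+zy$ is a nonzero multiple of $u+\varphi(z)v$, and $\varphi$ is injective. So $\varphi$ takes more than $\sqrt q$ values. For any $\xi\in\F_q$, the map $(\varphi,\varphi')\mapsto\varphi+\xi\varphi'$ on pairs of such values cannot be injective. Hence
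\begin{equation}\label{eq:ratio}
\xi=(\varphi_1+\varphi_2)/(\varphi_3+\varphi_4)
\end{equation}
for four values with $\varphi_3\ne\varphi_4$. Add to $\mc B_0$ the points needed to express the four entries of $P$ and all $\alpha_j$ in this way. Then $|\mc B_0|\le p:=19+6g$.

\textit{Finding a subspace.} Let $N=2^{m-h}$ and $K=2^{c_0h}$, and suppose that $|S|>N^2/K$. Write $a\lesssim b$ for $a\le(2K)^{O(1)}b$, and put $E=\log(2K)$. The implied constants below do not depend on $c_0$ or $h_0$.

On $S$, each of $u$, $v$ and $u+v$ takes at most $N$ values. Let $A$ be the set of values of $u$ taken at least $N/(2K)$ times. At least $N^2/(2K)$ points of $S$ have $u\in A$. By Facts~\ref{fact:BSG} and~\ref{fact:PFR}, some coset $H+a$ contains $\gtrsim N$ points of $A$, where $H$ is a subspace with $N\lesssim|H|\le N$.

The set $S_1$ of points of $S$ with $u\in H+a$ thus has size $\gtrsim N^2$. Call $v$ popular if it occurs at least $|S_1|/(2N)$ times in $S_1$. Popular values account for at least half of $S_1$. For each of them, the coset $H+a+v$ contains $\gtrsim N$ of the at most $N$ values of $u+v$. So the popular values lie in $\lesssim1$ cosets of $H$.

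It follows that some coset of $Y=\{u\in H,\ v\in H\}$ contains $\gtrsim N^2\ge|Y|$ points of $S$. All fibres of $\pi_k$ on this coset have the same size, so $|\pi_kY|\lesssim|\pi_kS|$. Therefore
\begin{equation}\label{eq:dimY}
\dim\pi_kY\le\dim H+O(E)\qquad(k\in\mc B_0).
\end{equation}

\textit{The contradiction.} For each value $\varphi_i$ used above, Eq.~\eqref{eq:dimY} says that $\delta_H(\varphi_i)=O(E)$. By Eqs.~\eqref{eq:subadd} and~\eqref{eq:ratio}, the same bound holds for the entries of $P$ and for all $\alpha_j$.

Let $Y'=\{\tilde x\in H,\ y\in H\}$. The bound for the entries of $P$ gives $\dim(Y+Y')\le\dim Y+O(E)$, so Eq.~\eqref{eq:dimY} also holds for $Y'$. Since $\pi_kY'=H+(F_k+F)H$, we get $\delta_H(F_k+F)=O(E)$ for all $k\in\mc B_0$. Applying this to the two points that differ in coordinate $j$ gives $\delta_H(\alpha_jG_j)=O(E)$. Hence $\delta_H(G_j)=O(E)$ for every $j$.

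On the other hand, $m-\dim H\ge h$ and $\dim H\ge m-h-O(E)\ge h/3-O(E)$. Fact~\ref{fact:BY} now gives $h=O(E)=O(c_0h+1)$. This is false if $c_0$ is small enough and $h_0$ is large enough.
\end{proof}

Put $\theta=1/(2+c_0)$. What matters below is that $\theta<1/2$.

\begin{lemma}\label{lem:halver}
Let $\mu$ be a probability distribution on $\F_2^{2m}$ with $\df(\mu)\le\Delta\le1.4m$. After a random halving gate, its first $m$ bits have deficiency at most $\theta\Delta+O(\ell)$, up to loss $2\eta$.
\end{lemma}

\begin{proof}
Let $N_0=q^{g+1}$ be the number of seeds, and let $h=h_0+\theta(\Delta+p\log N_0+\ell)$. Then $h=\theta\Delta+O(\ell)\le3m/4$. Let $A_k$ be the set of values of $\pi_k$ with probability above $2^{h-m}$, so that $|A_k|\le2^{m-h}$. Deleting $A_k$ leaves deficiency at most $h$.

Call $w\in\F_2^{2m}$ bad if $\pi_kw\in A_k$ for more than an $\eta$ fraction of the seeds. By Lemma~\ref{lem:proj}, the bad points are covered by at most $N_0^p$ sets of the form $\bigcap_{k\in\mc B_0}\pi_k^{-1}A_k$, each of size at most $2^{2m-h/\theta}$. Their total mass is at most $N_0^p2^{\Delta-h/\theta}\le\eta$. Every other point is deleted with probability at most $\eta$.
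\end{proof}

We also need to apply such gates in the middle of a longer string.

\begin{lemma}\label{lem:cond}
Let $0\le\theta'\le1$. Suppose that a random map $x\mapsto x'$ sends every probability distribution of deficiency at most $\Delta\le\Delta_0$ to one of deficiency at most $\theta'\Delta+L'$, up to loss $\eta'$. Let $\mu$ be a measure on pairs of strings $(w,x)$ with $\df(\mu)\le b$, whose marginal on $w$ has deficiency at most $a$. After a part of mass at most $2^{b-\Delta_0}$ is removed, the measure of $(w,x')$ has deficiency at most $(1-\theta')a+\theta'b+L'$, up to loss $\eta'|\mu|$.
\end{lemma}

\begin{proof}
Let $2^{a_w}$ be the ratio of the mass of $w$ to its uniform probability. Remove the $w$ with $a_w<b-\Delta_0$, whose total mass is at most $2^{b-\Delta_0}$. For any other $w$, the conditional distribution of $x$ has deficiency at most $b-a_w\le\Delta_0$. Applying the hypothesis to it gives the bound $a_w+\theta'(b-a_w)+L'$, and $a_w\le a$.
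\end{proof}

\subsection{Proof of Lemma~\ref{lem:shifter}}

Let $\varrho=(1-\theta)/\theta>1$. Fix a power of two $J$ with $\varrho^{-J}\le2^{-12}$, and put $\beta_1=1/J$. Divide the string into $3J$ blocks of length $m=M/J$. We maintain a bound $a_i$ on the deficiency of the first $i$ blocks, starting from $a_0=0$ and $a_i=\Delta$ for $i\ge1$.

A halving gate on blocks $i$ and $i+1$ permutes the prefixes of $j$ blocks for every $j\ne i$, so it preserves those bounds. By Lemmas~\ref{lem:halver} and~\ref{lem:cond}, it replaces $a_i$ by
\begin{equation}\label{eq:relax}
(1-\theta)a_{i-1}+\theta a_{i+1}+O(\ell),
\end{equation}
with loss at most $2\eta+2^{a_{i+1}-1.4m}$. Apply such gates for $i=1,\dots,3J-1$ in order, and repeat this pass, using independent seeds throughout.

Without the $O(\ell)$ term, Eq.~\eqref{eq:relax} has the fixed point $a_i=\Delta(\varrho^i-1)/(\varrho^{3J}-1)$, which is at most $2^{-12}\Delta$ at $i=2J$. One pass multiplies the largest distance to this fixed point by at most $1-(1-\theta)^{3J}$. A constant number of passes therefore gives $a_{2J}\le2^{-11}\Delta+O(\ell)$. All bounds stay below $\Delta+O(\ell)\le m+O(\ell)$, so the total loss is $O(\eta)$ when $C'$ is large. \qed

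\subsection{Proof of Lemma~\ref{lem:spreader}}

Call $\alpha$ achievable if the lemma holds with $\alpha$ in place of $\beta$, with constants that may depend on $\alpha$.

We first show that $2/3$ is achievable. Take $2^\ell$ of the MCM bases on $M$ qubits. Given a state, let $\Pi_j$ project onto the vectors of basis $j$ that have probability above $2^{-M/3}$. There are at most $2^{M/3}$ of them, so unbiasedness gives $\|\Pi_j\Pi_{j'}\|_\infty\le2^{-M/6}$ for $j\ne j'$. The operator $\sum_j\Pi_j$ has the same norm as the block matrix $(\Pi_j\Pi_{j'})_{j,j'}$, which is at most $1+2^{\ell-M/6}$. Deleting these outcomes thus costs at most $\eta+2^{-M/6}\le2\eta$ on average, and leaves deficiency at most $2M/3$.

Now let $\alpha\le2/3$ be achievable. Apply its family to all $M$ qubits, and then a halving gate with $m=M/2$. Since $\alpha M\le4m/3$, Lemmas~\ref{lem:halver} and~\ref{lem:cond} apply with $w$ empty. They show that the first half has deficiency at most $\theta\alpha M+O(\ell)$, up to loss $O(\eta)$. Next apply the family for $\alpha$ to the second half, with a fresh seed. Its guarantee holds for the conditional state given each outcome of the first half. Multiplying the two measures gives total deficiency at most
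\begin{equation}
\theta\alpha M+O(\ell)+\alpha M/2\le(\theta/2+3/4)\,\alpha M
\end{equation}
once $M/\ell$ is large, up to loss $O(\eta)$. So $(\theta/2+3/4)\alpha$ is achievable. This factor is less than one, so a constant number of iterations reaches $\beta$. \qed

\section{Analysis of the rounds}\label{ap:pipeline}

\subsection{Proof of Proposition~\ref{prop:round}}\label{ap:round}

Put $B=\beta M_t\ge L$. If $C_1$ is large, all modules in the round are large enough for Lemmas~\ref{lem:shifter} and~\ref{lem:spreader}. We follow a labelled measure on $\F_2^n$ whose sum over the labels stays below the true outcome measure.

\textit{The spreader.} Let $\mu=\sum_e\mu_e$ be the given balanced marginal. Since $e_t\le B$, we have $\df(\mu)\le B+a$. For each value $x$ of the first $z_t$ bits, apply Lemma~\ref{lem:spreader} to the conditional state of the other qubits. It gives a measure $\mu^x(y)$ of deficiency at most $B$ below their conditional outcome distribution. The labelled measure $\mu_e(x)\mu^x(y)$ loses mass $O(\eta)$ on average, and its sum over $e$ has deficiency at most $2B+a$.

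Add the labels $e_0=0$ and $e_{t+1}=e_{t+2}=\lfloor2B\rfloor$. Then Eq.~\eqref{eq:label} holds at all cuts $0,\dots,t+2$ with allowance $a+1$. Define the weighted labels
\begin{equation}
\phi_i=32^{\,t+1-i}e_i .
\end{equation}

\textit{One layer of shifters.} Let $I$ be the set of cuts at which the layer acts, and let $I'$ be the set of cuts in $\{0,\dots,t+2\}$ of the opposite parity. Suppose that Eq.~\eqref{eq:label} holds with allowance $a'\le B$, and that every label vector satisfies $\sum_{i\in I'}\phi_i\le\Psi$, where $0<\Psi\le33B$. We claim that, up to loss $O(\eta)$, the labels in $I$ can be reassigned after the layer so that Eq.~\eqref{eq:label} holds with allowance $a'+O(\ell)$ and
\begin{equation}\label{eq:contract}
\sum_{i\in I}\phi_i\le\frac{3\Psi}{32}.
\end{equation}

The layer permutes the prefixes that end at any cut outside $I$. So Eq.~\eqref{eq:label} is preserved at those cuts.

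Fix $i\in I$. Divide the measure into classes according to $(e_{i-1},e_{i+1})=(j,k)$, where $0\le j,k\le33B$. A class has deficiency at most $j+a'$ at cut $i-1$ and at most $k+a'$ at cut $i+1$. Apply Lemmas~\ref{lem:shifter} and~\ref{lem:cond} to each class, with $\theta'=2^{-11}$ and $\Delta_0=\beta_1M_{i+1}\ge250B$.

Since $k+a'\le\Delta_0/2$, the part removed outright in Lemma~\ref{lem:cond} has mass at most $2^{-\Delta_0/2}$. Summed over all classes and cuts, this is at most $2(34B)^22^{-125B}\le\eta$, and we discard it. The further loss in Lemma~\ref{lem:cond} is on average an $O(\eta)$ fraction of each class. We keep this mass and mark it as \emph{failed at $i$}. When only a fraction of a point is marked, we split the point independently for the different cuts. The unmarked part of the class has deficiency at most
\begin{equation}\label{eq:class}
(1-\theta')j+\theta'k+a'+O(\ell)
\end{equation}
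at cut $i$. The other shifters of the layer do not affect this bound, since they permute the first $z_{i-1}$ bits or act after cut $i+1$. The new label is
\begin{equation}
e_i=\begin{cases}\lfloor j+2\theta'k\rfloor&\text{if not failed at }i,\\ k&\text{if failed at }i.\end{cases}
\end{equation}

We check Eq.~\eqref{eq:label} at cut $i$. The failed mass with $e_i\le\tau$ has $e_{i+1}\le\tau$. Its deficiency is at most $\tau+a'$ at cut $i+1$, and hence also at cut $i$. The unmarked mass with $e_i\le\tau$ comes from classes with $j+2\theta'k<\tau+1$. By Eq.~\eqref{eq:class}, its density relative to the uniform distribution is at most
\begin{equation}
2^{a'+O(\ell)}\sum_{j+2\theta'k<\tau+1}2^{(1-\theta')j+\theta'k}
\le2^{\tau+1+a'+O(\ell)}\sum_{j,k\ge0}2^{-\theta'(j+k)}=2^{\tau+a'+O(\ell)} .
\end{equation}
Adding the two parts gives allowance $a'+O(\ell)$.

We now check Eq.~\eqref{eq:contract}. If the mass has not failed at $i$, then $\phi_i\le(\phi_{i-1}+\phi_{i+1})/32$, because $2\theta'=32^{-2}$. If it has failed, then $\phi_i=32\phi_{i+1}$. Thus
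\begin{equation}
\sum_{i\in I}\phi_i\le\frac{2\Psi}{32}+\Xi,\qquad\Xi=32\sum_{i\in I\text{ failed}}\phi_{i+1}.
\end{equation}
The value $\phi_{i+1}$ is constant on each class for cut $i$. So the integral of $\Xi$ against the measure, averaged over the seed, is $O(\eta)\Psi$. This uses only linearity of expectation, which is why the shifters may share a seed. By Markov's inequality, discarding the mass with $\Xi>\Psi/32$ costs $O(\eta)$. Discarding mass preserves Eq.~\eqref{eq:label}, and the claim follows.

\textit{The three layers.} For large $C_1$, the allowance stays below $a+1+O(\ell)\le a+L\le B$, so the claim applies to each layer. Note that $\phi_{t+2}\le B/16$.

In the first layer, Eq.~\eqref{eq:potential} allows $\Psi=33B$. Afterwards the cuts with the parity of $t+1$ have total weight at most $4B$. In the second layer we take $\Psi=4B$. Afterwards the cuts $i\le t$ with the parity of $t$ have total weight at most $3B/8$. In the third layer we take $\Psi=B\ge3B/8+B/16$. Afterwards the cuts with the parity of $t+1$ have total weight at most $B/8$. In total,
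\begin{equation}
\sum_{i=1}^{t+1}32^{\,t+1-i}e_i\le\frac{3B}8+\frac B8=\beta M_{t+1}.
\end{equation}
The marginal on the first $z_{t+1}$ bits is therefore $(t+1,a+L)$-balanced, and the total loss is at most $C_1\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:last}}\label{ap:last}

Let $m=\min\{n,\Delta_*+\nu\}$. If $m=n$, take MCM on all qubits and use Eq.~\eqref{eq:2design}. Otherwise write strings as $(x,y)$ with $y\in\F_2^m\cong\F_{2^m}$. Cut $w\in\F_2^{n-m}$ into at most $n$ pieces $w_1,w_2,\ldots\in\F_{2^m}$, padding with zeros. For $\alpha\in\F_{2^m}$, define a binary matrix $N_\alpha$ by $N_\alpha^{\mathsf T}w=\sum_{j\ge1}w_j\alpha^j$. For $w\ne0$ and any $w'$, counting roots gives
\begin{equation}
\Pr_\alpha\big[N_\alpha^{\mathsf T}w=w'\big]\le n2^{-m}=2^{-\Delta_*}.
\end{equation}
The circuit $V_*$ applies $(x,y)\mapsto(x+N_\alpha y,y)$ and then a random MCM circuit on the last $m$ qubits. There are $2^m(2^m+1)=n^{O(\ell)}$ choices.

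Let $\mu$ be the diagonal of $\sigma$, and let $\hat\mu(w,w')=\sum_{x,y}\mu(x,y)(-1)^{w\cdot x+w'\cdot y}$. Parseval's identity gives $\sum\hat\mu^2=d\sum\mu^2\le2^{\Delta_*}$. The measure $\mu_\alpha$ of $x+N_\alpha y$ therefore satisfies
\begin{equation}
\E_\alpha\,2^{n-m}\sum_x\mu_\alpha(x)^2=\E_\alpha\sum_w\hat\mu(w,N_\alpha^{\mathsf T}w)^2\le1+2^{-\Delta_*}\sum\hat\mu^2\le2 .
\end{equation}
Apply Eq.~\eqref{eq:2design} to each diagonal block on the last $m$ qubits, whose trace is $\mu_\alpha(x)$. Summing over $x$ gives the bound $4$. \qed

\section{Analysis of the estimator}\label{ap:estimator}

\subsection{Proof of Lemma~\ref{lem:trunc}}

We have $\pm WXW\le\kappa W\sigma W$ and $(WXW)^2\le WX^2W\le W\sigma W$, which proves the first claim.

Put $P=(\id-W)/\zeta$ and $Q=(\id+W)/2$. Then $X-WXW=\zeta Y$ with $Y=PXQ+QXP$. Define
\begin{equation}
\Omega=P\sigma P+Q\sigma Q+QXP^2XQ .
\end{equation}
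From $2Y=(P+Q)X(P+Q)-(P-Q)X(P-Q)$ we get $\pm Y\le\kappa(P\sigma P+Q\sigma Q)\le\kappa\Omega$. The inequality $(Z+Z^\dag)^2\le2ZZ^\dag+2Z^\dag Z$ with $Z=PXQ$ gives
\begin{equation}
Y^2\le2PXQ^2XP+2QXP^2XQ\le2\Omega .
\end{equation}
Since $(\id-W)^2\le\id-W^2$, we have $\E\tr(\sigma P^2)\le1$. The first and third terms of $\Omega$ each have trace at most $\tr(\sigma P^2)$, so $\E\tr\Omega\le3$.

Set $\tilde X=\E Y/3$ and $\tilde\sigma=\E\Omega/3$. Then $\tr\tilde\sigma\le1$, $\pm\tilde X\le\kappa\tilde\sigma$, and $\tilde X^2\le\E Y^2/9\le\tilde\sigma$.

Finally, let $\Pi$ commute with $W$. Then $P\Pi P\le\zeta^{-2}\Pi$ and $Q\Pi Q\le\Pi$. Also $XP^2X\le\zeta^{-2}\sigma$. So each of the three terms of $\Omega$ contributes at most $\zeta^{-2}\tr(\Pi\sigma)$ to $\tr(\Pi\Omega)$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

If $s=0$, output $dX_{xx}$ on outcome $x$. Otherwise output $\pm2d\operatorname{Re}(\omega X_{x,x+s})$ on the outcome in Eq.~\eqref{eq:pair}. For fixed $s$, average over $\omega$. The operator $\sum f\Phi$ then becomes $d\sum_xX_{x,x+s}\ket x\bra{x+s}$, with the sum over all $x$. The operator $\sum f^2\Phi$ becomes diagonal, with entries at most $2d^2|X_{x,x+s}|^2$. Averaging over $s$ bounds the second moment by $2\max_xR_X(x)$.

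Define $E_{xy}=\Pr_{s\in\mc S}[s=x+y]-1/d$. The characters of $\F_2^n$ diagonalize this matrix, so $\|E\|_\infty\le\lambda$. Hence any vectors $a_x$ and $b_y$ in a Hilbert space satisfy
\begin{equation}\label{eq:mixing}
\Big|\sum_{x,y}E_{xy}\langle a_x,b_y\rangle\Big|\le\lambda\Big(\sum_x\|a_x\|^2\Big)^{1/2}\Big(\sum_y\|b_y\|^2\Big)^{1/2}.
\end{equation}
Because $\pm X\le\kappa\sigma$, we can write $X=\kappa\,\sigma^{1/2}Z\sigma^{1/2}$ with $\|Z\|_\infty\le1$. Thus $X_{xy}=\kappa\langle u_x,v_y\rangle$ for vectors with $\|u_x\|^2,\|v_x\|^2\le\sigma_{xx}\le\Gamma/d$.

The bias is the norm of the matrix with entries $dE_{xy}X_{xy}$. For unit vectors $\psi$ and $\psi'$, take $a_x=\psi_xu_x$ and $b_y=\psi'_yv_y$ in Eq.~\eqref{eq:mixing}. This bounds the norm by $\lambda\kappa\Gamma$ and proves (a).

For (b), take $a_x=u_x\otimes\bar u_x$ and $b_y=v_y\otimes\bar v_y$. Since $\|X\|_2^2\le\tr\sigma\le1$,
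\begin{equation}
\frac1d\sum_xR_X(x)=\|X\|_2^2+d\sum_{x,y}E_{xy}|X_{xy}|^2\le1+d\lambda\kappa^2\sum_x\sigma_{xx}^2\le1+\lambda\kappa^2\Gamma .
\end{equation}
\qed

\end{document}
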